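# Learning Software Constraints with One Literal per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A software repository may contain broken packages, conflicts and dependencies that nobody has documented. Ben Basat, Goldstein and Segall showed how to learn all of them from a single batch of installation attempts chosen from cover-free families. Their proof constructs a separate witness for each of the three kinds of constraint. We prove their theorem, with exactly the same query bounds, from one lemma whose proof is a single paragraph. The argument chooses one true literal in each constraint and counts the signs of the chosen literals.

## 1 Introduction

An installation can fail because a package is broken, because two packages clash, or because a prerequisite is missing. Package managers avoid such failures when the constraints are declared [7]. When they are not, an administrator can still try sets of packages and observe which sets work. Each attempt is costly, so the goal is to make few of them.

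Ben Basat, Goldstein and Segall [1] formalized this task. Their main upper bound treats $n$ packages with at most $d$ defects, $c$ conflicts and $u$ dependencies, all unknown. It states that the repository can be learned non-adaptively with

$$\sum_{i=0}^{u}\mathcal S_{n,\;d+c+(u-i)+1,\;i+2}$$

queries, and also with $\mathcal S_{n,\,d+c+u+1,\,u+2}$ queries, where $\mathcal S_{n,a,b}$ is the minimum size of a cover-free family [1, Section 7]. For fixed $d,c,u$, both bounds are $O(\log n)$.

### 1.1 Contributions

We give a short, self-contained proof of both bounds (Lemma 1 and Theorem 2).

The proof in [1] has one lemma each for defects, conflicts and dependencies. Each lemma builds a successful test from a transitive closure, an ordering of the packages, and three or four sets of excluded packages. The summed bound then requires revisiting all three lemmas.

None of this construction is needed. If a suspected constraint is false, then by definition some successful installation violates it. A test only has to copy that installation on the suspected packages and on one package per real constraint. This handles the three kinds of constraint together and gives the summed bound directly. The underlying idea is familiar from group testing and fault location, as explained in Section 5.

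We also include a lower bound showing that the count is nearly sharp (Theorem 1). The proof of Theorem 2 does not use it.

## 2 Preliminaries

Let $P$ be a set of $n$ packages. We view a set $I\subseteq P$ as a truth assignment. The *positive literal* $x$ is true in $I$ if $x\in I$, and the *negative literal* $\neg x$ is true otherwise.

### 2.1 Learning Algorithms

A query, or *test*, is a subset of $P$. The answer says only whether that subset installs successfully. A *non-adaptive* algorithm fixes all its tests before seeing any answer. All algorithms here are deterministic, and their cost is the number of tests.

### 2.2 Cover-Free Families

A family of subsets of $P$ is an *$(n,a,b)$-cover-free family* (CFF) if, for all disjoint $A,B\subseteq P$ with $|A|\le a$ and $|B|\le b$, some member contains $B$ and avoids $A$. Equivalently:

> Any consistent set of at most $a$ negative and at most $b$ positive literals is made true by some member of the family.

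The definition is often given with $|A|=a$ and $|B|=b$, which presupposes $a+b\le n$. In that range the two versions agree, by padding $A$ and $B$. We write $\mathcal S_{n,a,b}$ for the minimum size of an $(n,a,b)$-CFF. Explicit constructions appear in [4], but our proofs use only the definition.

## 3 Model

The model is that of [1, Section 7], written in terms of clauses. As in that section, no dependency is declared in advance, so every dependency counts toward $u$.

### 3.1 Basic Terminology

A *rule* is a clause of one of the following forms, where $x\ne y$. A *repository* is a set of rules, called its *constraints*.

| Rule | Meaning as a constraint | Number of such constraints |
|---|---|---|
| $\neg x$ | $x$ is broken | at most $d$ |
| $\neg x\vee\neg y$ | $x$ and $y$ conflict | at most $c$ |
| $\neg x\vee y$ | $x$ depends on $y$ | at most $u$ |

Throughout, $s=d+c+u$. An installation $I\subseteq P$ is *successful* if it satisfies every constraint. A rule is *valid* if every successful installation satisfies it. In the terminology of [1]:

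- $p$ is a *defect* if $\neg p$ is valid.
- $p$ and $q$ *weakly conflict* if $\neg p\vee\neg q$ is valid.
- $p$ *weakly depends* on $q$ if $\neg p\vee q$ is valid.

Every broken package is a defect. Hence a repository with at most $d$ defects, as assumed in [1], has at most $d$ broken packages.

### 3.2 Learning Objectives and Problem Definitions

The **Full Learning** problem is to find all defects, weak conflicts and weak dependencies, that is, all valid rules. This is what the algorithm of [1] computes.

The valid rules contain everything that queries can reveal. Every constraint is valid, so an installation is successful exactly when it satisfies all valid rules. In particular, a largest successful installation (the **Maximal Sub-repository** problem) can be found with no further queries.

The valid rules also give the graph form of the output used in [1]. For a non-defective package $p$, the set of packages reachable from $p$ along dependencies lies inside every successful installation containing $p$. It therefore contains no broken package or conflict, and so is itself successful. Thus $p$ weakly depends on $q$ exactly when $q$ is reachable from $p$. This yields the transitive closure and the strongly connected components on the non-defective packages.

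## 4 Learning with Unknown Defects, Dependencies, and Conflicts

We begin with the lower bound. Its case $i=u$ is the construction of [1, Section 7].

**Theorem 1.** *Let $0\le i\le u$ and $n>s$. Assume that $c\ge2$, or that $c=1$ and $i=u$. Every non-adaptive algorithm for Full Learning with at most $d$ defects, $c$ conflicts and $u$ dependencies makes at least $\mathcal S_{n,\,s-i-1,\,i+2}$ queries.*

*Proof.* Take disjoint sets $A$ and $B=\{p,q,a_1,\dots,a_i\}$ of sizes $s-i-1$ and $i+2$. Split $A$ into parts $A_1,A_2,A_3$ of sizes $d$, $c-1$ and $u-i$. Consider the repository in which:

- the members of $A_1$ are broken;
- the members of $A_2$ conflict with $p$;
- the members of $A_3$ depend on one fixed member of $A_2$;
- $p$ depends on $a_1,\dots,a_i$.

Form a second repository by adding the conflict $\{p,q\}$. Both repositories meet the bounds, and in both the set of defects is $A_1$. The rule $\neg p\vee\neg q$ is valid in the second but not in the first, where $B$ is successful. So some test must distinguish them. That test succeeds in the first repository and contains $p$ and $q$. It therefore contains $B$ and avoids $A$. Hence the tests form an $(n,s-i-1,i+2)$-CFF. ∎

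We turn to the upper bound. Let $\mathcal T$ be a family of tests such that

$$\mathcal T\text{ is an }(n,\;s-i+1,\;i+2)\text{-CFF for every } i\in\{0,\dots,u\}.\tag{$*$}$$

> **Algorithm 1.** Run all tests in $\mathcal T$. Output every rule that no successful test violates.

**Lemma 1.** *If a successful installation violates a rule $R$, then some successful test in $\mathcal T$ violates $R$.*

*Proof.* Let $I$ be a successful installation that violates $R$. In each constraint, choose a literal that is true in $I$. Say that $i$ of the choices are positive, so at most $s-i$ are negative. Only dependencies contain a positive literal, so $i\le u$. Now add the negations of the literals of $R$, of which at most two are positive and at most one is negative. We have at most $s-i+1$ negative and at most $i+2$ positive literals, and they are consistent because all are true in $I$. By $(*)$, some test makes all of them true. This test satisfies every constraint and violates $R$. ∎

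**Theorem 2** (Ben Basat, Goldstein and Segall [1]). *Suppose that the repository has at most $d$ defects, $c$ conflicts and $u$ dependencies. Then Full Learning can be solved non-adaptively with at most*

$$\sum_{i=0}^{u}\mathcal S_{n,\;d+c+(u-i)+1,\;i+2}$$

*queries, and also with at most $\mathcal S_{n,\,d+c+u+1,\,u+2}$ queries.*

*Proof.* No successful test violates a valid rule, and by Lemma 1 every other rule is violated by a successful test. So Algorithm 1 outputs exactly the valid rules. For the first bound, let $\mathcal T$ be the union, over $0\le i\le u$, of a smallest $(n,s-i+1,i+2)$-CFF. For the second, let $\mathcal T$ be a smallest $(n,s+1,u+2)$-CFF. Both choices satisfy $(*)$. ∎

## 5 Related Work

The model, Theorem 2 and the two families of tests are due to [1]. Algorithm 1 restates their three decoding criteria as one. We know of no earlier proof of Theorem 2 other than theirs.

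Discarding every clause that a positive example violates is Valiant's algorithm for learning CNF formulas with short clauses [9]. When $u=0$, the problem is a case of learning a hidden hypergraph. Gao, Hwang, Thai, Wu and Znati [6] solve that problem using a cover-free family and the same kind of elimination. See also Abasi, Bshouty and Mazzawi [2], and Bshouty's survey [3, Section 5.3], which gives the companion lower bound.

Avoiding each faulty interaction by fixing one of its coordinates is also the standard way to locate faults with covering arrays of higher strength. See Colbourn and McClary [5] and Martínez, Moura, Panario and Stevens [8].

Lemma 1 adapts these ideas. What it adds is to read the choices off a successful installation and to count them by sign. A covering array of strength $s+2$ would also suffice, but it needs at least $2^{s+2}$ tests. Counting signs gives the bounds of [1], which are polynomial in $d+c$ when $u$ is fixed.

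## 6 Discussion

The table summarizes the non-adaptive bounds for Full Learning.

| Bound | Number of queries | Theorem |
|---|---|---|
| Lower, for $c\ge2$ and $n>s$ | $\max_{0\le i\le u}\mathcal S_{n,\,s-i-1,\,i+2}$ | 1 |
| Upper | $\sum_{i=0}^{u}\mathcal S_{n,\,s-i+1,\,i+2}$ | 2 |
| Upper | $\mathcal S_{n,\,s+1,\,u+2}$ | 2 |

In the range of the first row, each cover-free property in $(*)$ is thus necessary up to a shift of two in the number of excluded packages.

The proof also covers dependencies with alternatives, which [1] leaves for future work, provided that all dependencies count toward $u$. Fix $k\ge1$, and allow rules and dependencies of the form $\neg x\vee y_1\vee\dots\vee y_j$ with $1\le j\le k$. We still choose one literal per constraint, and only dependencies contain positive literals. Negating a rule now adds at most two positive and at most $k$ negative literals. The proof of Lemma 1 is otherwise unchanged. Algorithm 1 therefore finds all valid rules, and hence all successful installations, with at most $\sum_{i=0}^{u}\mathcal S_{n,\,s-i+k,\,i+2}$ queries.

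## References

1. R. Ben Basat, M. Goldstein, I. Segall. Learning software constraints via installation attempts. arXiv:1804.08902 (2018), full version.
2. H. Abasi, N. H. Bshouty, H. Mazzawi. Non-adaptive learning of a hidden hypergraph. arXiv:1502.04137 (2015).
3. N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. arXiv:1706.03935 (2017).
4. N. H. Bshouty, A. Gabizon. Almost optimal cover-free families. CIAC, 140–151 (2017).
5. C. J. Colbourn, D. W. McClary. Locating and detecting arrays for interaction faults. *J. Comb. Optim.* 15 (2008).
6. H. Gao, F. K. Hwang, M. T. Thai, W. Wu, T. Znati. Construction of $d(H)$-disjunct matrix for group testing in hypergraphs. *J. Comb. Optim.* 12 (2006).
7. F. Mancinelli, J. Boender, R. Di Cosmo, J. Vouillon, B. Durak, X. Leroy, R. Treinen. Managing the complexity of large free and open source package-based software distributions. ASE (2006).
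8. C. Martínez, L. Moura, D. Panario, B. Stevens. Locating errors using ELAs, covering arrays, and adaptive testing algorithms. *SIAM J. Discrete Math.* 23(4), 1776–1799 (2009).
9. L. G. Valiant. A theory of the learnable. *Commun. ACM* 27(11), 1134–1142 (1984).
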